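# Target-Aware Linear Regression That Never Loses to Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou and Zheng (2026) showed that a known Gaussian target marginal of the response improves linear regression under distribution shift. Their analysis takes the reported mean and variance to be correct. We determine how much of the improvement can be kept by an estimator that is never worse than ordinary least squares (OLS), whether the report is right or wrong. We assume Gaussian errors with unknown variance $v$ and a correct target covariate marginal, condition on the source design, and measure prediction error in units of $v/n$. Trusting a correct report gains $g_1+g_2$, where $g_1,g_2$ are the eigenvalues of an explicit $2\times2$ matrix. For fixed dimension $d\ge2$, nonzero slope and any nonsingular shift, the best gain compatible with dominating OLS is
$$(1+o(1))\,\sqrt{g_1g_2}\;\frac{\log\log n}{\log n}.$$
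One estimator attains this locally uniformly over the parameters at which the report is correct, and none exceeds it throughout any open set of them. If an excess risk $t_n\to0$ is tolerated, the same formula holds with $1/(t_n+1/n)$ in place of $n$. Without shift and with $d=o(n)$, there is a threshold at $d\asymp\sqrt n$. Below it the safe gain vanishes. Above it the full gain $g_1+g_2$ can safely be added to that of the James–Stein estimator.

## 1 Introduction

Population summaries of a deployment environment are often available when labeled data from it are not. Hou and Zheng (2026) study three estimators that use a Gaussian target marginal of the response in linear regression. The marginal supplies two equations, one for the mean and one for the variance. When the signal is strong enough, these reduce the risk of OLS by a constant multiple of $1/n$.

Both equations can fail. A registry may be out of date, and the variance equation also needs the noise level to be the same in source and target. The consequences are then of a larger order than the benefit. For example, the two-stage estimator of Hou and Zheng passes an error in the reported mean directly into its predictions.

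It is natural to ask for an improvement that does no harm when the report is wrong. With three or more restrictions, Stein shrinkage provides one. With two, the admissibility of the sample mean in the plane indicates that the gain must disappear in the limit. It does not say how fast, and it leaves room to borrow from the other coefficients. A Gaussian marginal falls exactly on this borderline.

Our **contributions** are the following.

1. In fixed dimension, we bound the gain of every estimator whose excess risk over OLS vanishes uniformly (Theorem 3.1).
2. For $d\ge2$, we construct an estimator that attains the bound, including its constant (Theorem 3.2). With zero tolerance, it dominates OLS at every sample size and parameter value. Its gain is of order $\log\log n/\log n$, whereas James–Stein shrinkage toward a fixed point gains order $1/n$ away from that point.
3. Without shift, we show that this obstruction persists for $d=o(\sqrt n)$ and disappears for $\sqrt n\ll d\ll n$ (Theorem 3.3).

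## 2 Related Work

**Marginal information in regression.** Hou and Zheng (2026) compute asymptotic risks under correct marginals. Balabdaoui and Chen (2026) quantify the gain from unmatched samples of covariates and responses. Neither imposes a risk constraint under misspecification.

**Restricted-risk estimation.** Doing well on a submodel subject to a bound on the maximum risk goes back to Hodges and Lehmann (1952). The closest work is Bickel (1983, 1984), whose formulation we adopt. The 1983 paper treats a scalar normal mean, including the limit of small tolerance. Armstrong, Kline and Sun (2023) study a related adaptation criterion. We know of no earlier sharp rate for two restrictions, with either zero or vanishing tolerance.

**Shrinkage toward restrictions.** The dominance results of Hansen (2016) and Han et al. (2024) use the Stein effect in the restricted directions, which requires more than two restrictions. Bock (1985) and Kuriki and Takemura (2000) construct minimax estimators that shrink toward spheres and convex sets. Our construction uses the superharmonic functions of Stein (1981) and the estimator of Berger (1976). Our bound uses the logarithmic cutoff behind planar admissibility (Stein, 1956; Brown, 1971).

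**Fourier extremal problems.** The sharp constant comes from Turán's problem for the disc, solved by Siegel (1935) and Gorbachev (2001). We use it through a quadrature formula of Ben Ghanem and Frappier (1998), in the form given by Cohn (2002).

## 3 Methods

### 3.1 Setup and notation

Let $p=d+1$, $\theta=(\beta_0,\beta^\top)^\top$ and $\eta=(\theta,v)\in\mathbb R^p\times(0,\infty)$.

**Assumption 3.1.** We observe $\boldsymbol Y\sim\mathcal N(\tilde{\boldsymbol X}\theta,vI_n)$, with $\eta$ unknown. The design $\tilde{\boldsymbol X}$ is deterministic, has full rank, and has a first column of ones. For fixed $d$, $A_n:=(\tilde{\boldsymbol X}^\top\tilde{\boldsymbol X}/n)^{-1}$ converges to a positive definite matrix $A$.

For the i.i.d. source covariates of Hou and Zheng, this holds conditionally on almost every design sequence.

**Assumption 3.2.** The target covariate is $\mathcal N(0,I_d)$, after a known affine normalization. A response marginal $\mathcal N(\mu_y,\sigma_y^2)$ is reported, and may be wrong.

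The discrepancy of the report is
$$F(\eta)=\big(\beta_0-\mu_y,\ \|\beta\|^2+v-\sigma_y^2\big)^\top .$$
Let $\mathcal M=\{\eta:F(\eta)=0,\ \beta\ne0\}$ be the set where the report is correct and the slope is nonzero.

### 3.2 OLS baseline and safe estimators

Let $\hat\eta=(\hat\theta,\hat v)$ consist of the OLS estimator and the unbiased residual variance. The excess target prediction error of an estimator $\delta$ is $\mathbb E\|\delta-\theta\|^2$. Its scaled *gain* over OLS is
$$G_n(\delta;\eta)=\operatorname{tr}A_n-\frac nv\,\mathbb E_\eta\|\delta-\theta\|^2 .$$
We call $\delta$ *$t$-safe* if $G_n(\delta;\eta)\ge-t$ for all $\eta$, and *safe* if this holds with $t=0$.

Write $D=\partial_\theta F$, the $2\times p$ matrix with rows $(1,0)$ and $(0,2\beta^\top)$. Define
$$V=vDAD^\top+\operatorname{diag}(0,2v^2),\qquad W=vDA^2D^\top .$$
Both are positive definite when $\beta\neq0$. Let $g_1,g_2$ be the eigenvalues of $V^{-1}W$, and put
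$$\gamma(\eta)=\sqrt{g_1g_2}=\sqrt{\det W/\det V}.$$
On $\mathcal M$, the limiting covariance of $\sqrt nF(\hat\eta)$ is $V$. By the delta method, the limit law of the usual moment correction $\hat\theta-vAD^\top V^{-1}F(\hat\eta)$ has gain $g_1+g_2$. This is our benchmark for trusting the report.

Given tolerances $t_n\ge0$ with $t_n\to0$, set
$$L_n=\log\frac1{t_n+1/n},\qquad r_n=\frac{\log L_n}{L_n}.$$
All proofs are in the Supplement.

### 3.3 The limit of safe improvement

**Theorem 3.1.** *Under Assumptions 3.1–3.2, fix $d$, and let $\delta_n$ be $t_n$-safe with $t_n\to0$. For every nonempty relatively open $\mathcal O\subset\mathcal M$,*
$$\limsup_{n\to\infty}\ \inf_{\eta\in\mathcal O}\ \frac{G_n(\delta_n;\eta)}{\gamma(\eta)\,r_n}\le1 .$$

**Remark 3.1.** The infimum excludes superefficiency at a single point, which James–Stein shrinkage toward that point would give. The proof uses safety only in an arbitrarily small neighborhood of a point of $\mathcal O$. Small errors in the report are therefore enough to force the bound.

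### 3.4 An optimal safe estimator

**Theorem 3.2.** *Under Assumptions 3.1–3.2, fix $d\ge2$ and let $t_n\to0$. There are $t_n$-safe estimators $\delta_n$ such that, for every compact $\mathcal K\subset\mathcal M$,*
$$\liminf_{n\to\infty}\ \inf_{\eta\in\mathcal K}\ \frac{G_n(\delta_n;\eta)}{\gamma(\eta)\,r_n}\ge1 .$$

Taking $t_n=0$ gives the formula in the abstract.

**Remark 3.2.** The two theorems rest on the same product. Regard the gain as a function of the standardized discrepancy $x=\sqrt nV^{-1/2}F\in\mathbb R^2$.

- Safety limits its integral near the origin to about $16\pi\gamma/L_n$.
- Gaussian noise then limits its frequencies to a disc of radius about $\omega=\sqrt{\log L_n}$.
- A nonnegative function with such frequencies has height at most $\omega^2/(16\pi)$ times its integral.

The estimator shrinks along a potential concentrated near $\mathcal M$, which attains the first limit. A deconvolution step then attains the other two.

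**Remark 3.3.** For zero tolerance, $d\ge2$ is necessary. If $d=1$ then $p=2$, OLS is admissible for each fixed $v$, and every safe estimator has gain zero.

### 3.5 Growing dimension

Now suppose there is no shift, so that $A_n=I_p$. Fix $0<s_1<s_2<\sigma_y$ and let $\mathcal M_*=\{\eta\in\mathcal M:s_1\le\|\beta\|\le s_2\}$. The James–Stein estimator of the slope does not use the report:
$$\delta^{\rm JS}=\Big(\hat\beta_0,\ \Big(1-\frac{(d-2)\hat v}{n\|\hat\beta\|^2}\Big)\hat\beta\Big).$$
Define a pretest version of it by
$$\tilde F=F(\hat\eta)-\Big(0,\frac{d\hat v}{n}\Big)^{\!\top},\qquad \delta^{\rm PT}=\delta^{\rm JS}-\mathbf 1_E\Big(\tilde F_1,\ \frac{\tilde F_2\,\hat\beta}{2\|\hat\beta\|^2+\hat v}\Big).$$
Here $B_n=(d/\sqrt n)^{1/2}$ and
$$E=\Big\{\sqrt n\|\tilde F\|\le B_n,\quad \tfrac{s_1}2\le\|\hat\beta\|\le2\sigma_y,\quad \tfrac{\sigma_y^2-s_2^2}2\le\hat v\le2\sigma_y^2\Big\}.$$

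**Theorem 3.3.** *Under Assumptions 3.1–3.2, let $A_n=I_p$ and $3\le d=d_n=o(n)$.*

*(a) If $d/\sqrt n\to0$, every safe sequence satisfies $\inf_{\mathcal M_*}G_n(\delta_n;\cdot)\to0$.*

*(b) If $d/\sqrt n\to\infty$, then $\delta^{\rm PT}$ is safe for all large $n$, and uniformly on $\mathcal M_*$,*
$$G_n(\delta^{\rm PT};\eta)=G_n(\delta^{\rm JS};\eta)+g_1+g_2+o(1).$$

## 4 Three Shift Regimes

The constants are explicit in regimes of the three kinds simulated by Hou and Zheng. Let $\mu_s$ and $\Sigma_s$ be the source covariate mean and covariance.

**Noise level.** Without shift, $g_1=1$ and $g_2=2\|\beta\|^2/(2\|\beta\|^2+v)$. This $g_2$ is the slope gain reported for their hybrid estimator. The safe constant is $\gamma=\sqrt{g_2}$.

**Covariance geometry.** If $\mu_s=0$, then $g_1=1$ and
$$g_2=\frac{2\beta^\top\Sigma_s^{-2}\beta}{2\beta^\top\Sigma_s^{-1}\beta+v}.$$

**Mean mismatch.** If $\Sigma_s=I_d$ and $\mu_s\perp\beta$, then $g_2$ is as without shift, and
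$$g_1=1+\|\mu_s\|^2+\frac{\|\mu_s\|^2}{1+\|\mu_s\|^2}.$$
The benchmark gain grows quadratically in $\|\mu_s\|$, while the safe constant grows only linearly.

## 5 Discussion

In fixed dimension, a nonvanishing gain from a Gaussian response marginal requires accepting a nonvanishing loss when the report is wrong. The gain available without any loss nevertheless decays very slowly. It is governed by the geometric mean of $g_1$ and $g_2$, so its leading constant is small if either one is.

The results use Gaussian errors and a correct covariate marginal. The estimator of Theorem 3.2 is designed to attain the constant, and we make no claim about the accuracy of the asymptotic formula at moderate $n$. The exact gain when $d\asymp\sqrt n$, and the effect of shift in growing dimension, remain open.

# Supplement

Write $L=L_n$ and $t=t_n$, so that $t+1/n=e^{-L}$. Constants $c,C,C_j>0$ may depend on the report, on a small fixed $\epsilon>0$, and on fixed compact sets and cutoffs. When $d$ is fixed they may also depend on $d$ and $A$. They never depend on $n$. The constant in $O(\epsilon)$ is absolute. Let $\varphi$ be the standard normal density on $\mathbb R^2$, and use the Fourier convention in which $\hat\varphi(\xi)=e^{-\|\xi\|^2/2}$.

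By sufficiency and convexity, we may restrict to estimators $\delta=\hat\theta+\psi(\hat\eta)/\sqrt n$. With $\zeta=\sqrt n(\hat\theta-\theta)$, the gain is
$$G(\psi;\eta)=-\mathbb E_\eta\big[2\zeta^\top\psi+\|\psi\|^2\big]/v, \tag{S.1}$$
which is concave in $\psi$.

Put $S(\eta)=\operatorname{diag}(vA,2v^2)$ and $F'=\partial_\eta F$, so that $V=F'SF'^\top$. We use two standard facts about the independent normal and chi-squared statistics $\hat\theta$ and $\hat v$. For fixed $d$, uniformly for $\eta$ in compact sets, and with $A_n$ in place of $A$ in $S$,
$$\mathrm{TV}\big(\sqrt n(\hat\eta-\eta),\mathcal N(0,S)\big)\le \frac C{\sqrt n},\qquad \mathbb P\big(\sqrt n\|\hat\eta-\eta\|\ge z\big)\le Ce^{-cz^2}\quad(0\le z\le\sqrt n). \tag{S.2}$$

## S.1 Detailed Estimator Derivations

In this section and in S.2.3, $d\ge2$ is fixed and $A$ means $A_n$, also within $S,V,W,\gamma$. This changes $\gamma$ by a factor $1+o(1)$, locally uniformly.

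For a field $\psi(\eta)$, define the concave expression
$$\mathcal G\psi=-\frac2{\sqrt n}\operatorname{div}_\theta(A\psi)-\frac{\|\psi\|^2}v .$$
Stein's formula, applied conditionally on $\hat v$, gives for $0<a\le1$
$$G(a\psi;\eta)=a\,\mathbb E_\eta\Big[\mathcal G\psi(\hat\eta)+\Big(\frac1{\hat v}-\frac av\Big)\|\psi(\hat\eta)\|^2\Big]. \tag{S.3}$$

### S.1.1 A reserve

Let $\psi^{\rm R}=-vA^{-1}\theta/(\sqrt n\|A^{-1}\theta\|^2)$, the James–Stein field of Berger (1976). Its gain is
$$G^{\rm R}(\eta)=\Big(2(p-2)-1-\frac2{n-p}\Big)\frac vn\,\mathbb E\|A^{-1}\hat\theta\|^{-2}.$$
Put $q(\eta)=\min\{1,v/(1+\|\theta\|^2)\}$. Since $p\ge3$, for large $n$ we have
$$G^{\rm R}\ge\frac{cv}n\,\mathbb E\frac1{1+\|\hat\theta\|^2},\qquad G^{\rm R}\ge\frac{c\,q}n. \tag{S.4}$$
The second bound follows from Jensen's inequality.

### S.1.2 The potential

Fix a compact $\mathcal K\subset\mathcal M$ and a small $\rho>0$. Choose smooth cutoffs $0\le\kappa\le\kappa_1\le1$ supported within distance $\rho$ of $\mathcal K$, and a compact neighborhood $N$ of $\operatorname{supp}\kappa$. We require that $\kappa=1$ on $\mathcal K$ and that $\kappa_1=1$ on a neighborhood of $N$. Put
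$$x(\eta)=\sqrt n\,V(\eta)^{-1/2}F(\eta),\qquad b(x)=\pi^{-1}(1+\|x\|^2)^{-2},\qquad f=\kappa_1\gamma\cdot(\varphi+\epsilon b)(x).$$
Near $\mathcal K$,
$$\partial_\theta x=\sqrt n\,\big\{V^{-1/2}D+O(\|F\|)\big\}. \tag{S.5}$$
For each $v$, let $P_\tau$ be the heat semigroup in $\theta$ with generator $\mathcal L=(v/n)\operatorname{div}_\theta(A^2\nabla_\theta)$. Define
$$U=U_0+U_1,\qquad U_0=(1+\|A^{-1}\theta\|^2)^{-(p-2)/2},\qquad U_1=\int_0^\infty e^{-t\tau/8}P_\tau f\,d\tau,$$
and
$$\psi_0=\frac{2v}{\sqrt n}\,\frac{A\nabla_\theta U}U,\qquad m=\frac{16\pi(1-\epsilon)}{(1+\epsilon)^3L}.$$

**Lemma S.1.** *If $\rho$ is small enough, then for large $n$ and all $\eta$,*
$$(1-\epsilon)\,\mathcal G\psi_0\ge mf-t/2,\qquad \|\psi_0\|\le C\sqrt n\,v/(1+\|\theta\|).$$

*Proof.* We have $\mathcal LU_0\le0$ and $-\mathcal LU_1=f-tU_1/8$. Hence
$$\mathcal G\psi_0=-4\mathcal LU/U\ge4f/U-t/2 .$$
For the first claim it suffices to show that $U\le(1+\epsilon)^3L/(4\pi)$.

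We may assume $f(\cdot,v)\not\equiv0$, which confines $v$ to a compact interval. Write
$$P_\tau f(\theta)=\mathbb Ef(\theta+\sqrt vAw,v),\qquad w\sim\mathcal N(0,(2\tau/n)I_p).$$
Suppose the ball $\|w\|\le\rho$ meets the support of the integrand. By (S.5), on this ball the map $w\mapsto x$ has derivative $\sqrt n\{B+O(\rho)\}$, where $B=\sqrt vV^{-1/2}DA$ is evaluated at the center. Note that $\det(BB^\top)=\gamma^2$.

Split $w=(w',w'')$ orthogonally, with $w'$ in the row space of $B$. For fixed $w''$, the map $w'\mapsto x$ is injective on the section of the ball, with Jacobian $n\gamma(1+O(\rho))$. The density of $w'$ is at most $n/(4\pi\tau)$, and $\int(\varphi+\epsilon b)=1+\epsilon$. So for small $\rho$, the ball contributes at most $(1+\epsilon)^2/(4\pi\tau)$ to $P_\tau f$.

The same change of variables on finitely many balls gives $\|f(\cdot,v)\|_1\le C/n$. Three parts of the integral defining $U_1$ are therefore bounded by constants:

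- the region $\|w\|>\rho$, because the time integral of the density of $w$ is at most $Cn\rho^{2-p}$ there;
- the times $\tau\ge n$, because $P_\tau f\le Cn^{-1}(\tau/n)^{-p/2}$ and $p\ge3$;
- the times $\tau\le1$, because $f$ is bounded.

Thus
$$U\le C+\frac{(1+\epsilon)^2}{4\pi}\int_1^n e^{-t\tau/8}\frac{d\tau}\tau\le C+\frac{(1+\epsilon)^2L}{4\pi},$$
as required.

Finally, integrating the gradient of the heat kernel over time gives
$$\|\nabla U_1\|\le Cn\int\|\theta-\theta'\|^{1-p}f(\theta',v)\,d\theta'\le Cn(1+\|\theta\|)^{1-p}.$$
Together with $U\ge U_0$, this proves the second claim. ∎

### S.1.3 Concentrating the gain

Take a real radial Schwartz function whose Fourier transform is supported in the disc of radius $1/2$ and is close in $L^2$ to the indicator of that disc. Let $K_1$ be its square, normalized to have integral one. Then $K_1\ge0$ and $\hat K_1$ is supported in the unit disc. Since $(\pi/4)/(2\pi)^2=1/(16\pi)$, we can arrange that $K_1(0)\ge(1-\epsilon)/(16\pi)$. Set
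$$\omega^2=(1-\epsilon)\log L,\qquad K(x)=\omega^2K_1(\omega x),\qquad \hat k(\xi)=\hat K(\xi)e^{\|\xi\|^2/2}.$$
Then $k*\varphi=K$ and $\int k=1$. The radial field
$$a(x)=x\int_0^1(\varphi-k)(rx)\,r\,dr$$
satisfies $\operatorname{div}a=\varphi-k$. For $x\neq0$ it also equals $-x\int_1^\infty(\varphi-k)(rx)\,r\,dr$, because $\int(\varphi-k)=0$.

Each derivative of $\hat k$ is bounded by a power of $\omega$ times $e^{\omega^2/2}=L^{(1-\epsilon)/2}$. Therefore, for every $j$,
$$|k|+\|\nabla k\|+\|a\|+\|\nabla a\|\le C_jL^{1/2-\epsilon/3}(1+\|x\|)^{-j}. \tag{S.6}$$
Let $\bar a$ be $a$ multiplied by a smooth cutoff at scale $L$, equal to one for $\|x\|\le L/2$ and zero for $\|x\|\ge L$. Define
$$\psi_1=\frac m2\,\kappa\gamma\,vAD^\top W^{-1}V^{1/2}\,\bar a(x),\qquad \psi=(1-\epsilon)\psi_0+\psi_1 .$$

**Lemma S.2.** *For large $n$ and all $\eta$, $\|\psi\|\le C\sqrt n\,v/(1+\|\theta\|)$ and*
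$$\mathcal G\psi\ge mh-t/2,\qquad\text{where}\quad h=\gamma\Big\{\kappa\,k(x)\mathbf 1_{\|x\|\le L}+\frac\epsilon2\kappa_1b(x)\Big\}.$$

*Proof.* The norm bound follows from Lemma S.1, since $\psi_1$ is bounded and supported in $\operatorname{supp}\kappa$. By concavity,
$$\mathcal G\psi\ge(1-\epsilon)\mathcal G\psi_0-\frac2{\sqrt n}\operatorname{div}_\theta(A\psi_1)-\frac{\|\psi_1\|^2}{\epsilon v}.$$
Let $\Omega=\{\eta\in\operatorname{supp}\kappa:\|x\|\le L\}$. Since $V^{-1/2}DA\cdot vAD^\top W^{-1}V^{1/2}=I_2$, equations (S.5) and (S.6) give
$$-\frac2{\sqrt n}\operatorname{div}_\theta(A\psi_1)=-m\kappa\gamma\operatorname{div}\bar a+O\Big(\frac{mL^2}{\sqrt n}\Big)\mathbf 1_\Omega .$$
By (S.6), we also have
$$-\operatorname{div}\bar a\ge(k-CL^{-10})\mathbf 1_{\|x\|\le L}-\varphi,\qquad \|\psi_1\|^2\le CmL^{-2\epsilon/3}b(x)\mathbf 1_\Omega .$$
On $\Omega$ we have $\kappa_1=1$ and $b\ge cL^{-4}$, and $n^{-1/2}\le e^{-L/2}$. All the errors are therefore absorbed by half of the term $m\epsilon\kappa_1\gamma b$ in $mf$. The term $m\kappa_1\gamma\varphi$ in $mf$ absorbs $-m\kappa\gamma\varphi$. ∎

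The estimator is
$$\delta=\hat\theta+n^{-1/2}\big\{(1-\epsilon)^2\psi(\hat\eta)+\epsilon\,\psi^{\rm R}(\hat\eta)\big\}. \tag{S.7}$$

## S.2 Proofs

### S.2.1 Auxiliary results

The first lemma is a van Trees argument (see Gill and Levit, 1995) that retains part of the quadratic term.

**Lemma S.3.** *Suppose $e(\eta)=\mathbb E_\eta\|\psi\|^2$ is locally bounded. For every compactly supported Lipschitz function $\Phi(\eta)$ and every $0<\epsilon<1$,*
$$\int\Big(G+\frac{\epsilon e}v\Big)\Phi^2\,d\eta\le\frac4{1-\epsilon}\int\frac vn\|A_n\nabla_\theta\Phi\|^2\,d\eta .$$

*Proof.* Let $\bar\psi(\eta)=\mathbb E_\eta\psi$. Differentiating the normal density gives $G=-2n^{-1/2}\operatorname{div}_\theta(A_n\bar\psi)-e/v$. Integrate by parts in $\theta$, and use $\|\bar\psi\|^2\le e$ together with
$$\frac4{\sqrt n}\,\Phi\,\bar\psi^\top A_n\nabla_\theta\Phi\le(1-\epsilon)\frac{\|\bar\psi\|^2\Phi^2}v+\frac{4v\|A_n\nabla_\theta\Phi\|^2}{(1-\epsilon)n}.\qquad∎$$

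**Lemma S.4** (Ben Ghanem and Frappier, 1998; Cohn, 2002). *Let $0=j_0<j_1<\cdots$ be the nonnegative zeros of the Bessel function $J_1$. Let $\varsigma_r$ be the uniform probability measure on the centered circle of radius $r$ in $\mathbb R^2$. For $\omega>0$, put*
$$\nu=\frac{16\pi}{\omega^2}\sum_{i\ge0}J_0(j_i)^{-2}\,\varsigma_{2j_i/\omega}.$$
*Then $\int g\,d\nu=\int g\,dz$ for every Schwartz function $g$ with $\hat g$ supported in $\{\|\xi\|<\omega\}$.*

The published formula is for radial $g$, and the general case follows by averaging over rotations. We use only that $\nu$ is positive, integrates these functions exactly, and has mass $16\pi/\omega^2$ at the origin.

**Lemma S.5.** *Fix $R>0$ and $0<v_1<v_2$, and let $\mathcal C=\{\|\theta\|\le2R,\ v_1/2\le v\le2v_2\}$. Suppose $n\ge2p$ and $\|A_n\|\le C$. For $\eta\notin\mathcal C$ and every $j$,*
$$\mathbb P_\eta\big(\|\hat\theta\|\le R,\ v_1\le\hat v\le v_2\big)\le C_je^{-cn}q(\eta)^j,$$
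*with constants that do not depend on $p$. The same holds with $\beta$ in place of $\theta$ throughout.*

*Proof.* The two events are independent. Chi-squared tails bound the probability of the second by $e^{-cn/v}$ if $v<v_1/2$, and by $e^{-cn}$ if $v>2v_2$. If $\|\theta\|>2R$, projecting on the direction of $\theta$ bounds the probability of the first by $e^{-cn\|\theta\|^2/v}$. Multiply the applicable bounds and use $e^{-z}\le C_jz^{-j}$. ∎

### S.2.2 Proof of Theorem 3.1

Fix $\eta^0\in\mathcal O$, with slope $\beta^0$. A subscript $0$ on $S,F',V,W,\gamma$ denotes the value at $\eta^0$, computed with the limit $A$.

*Truncation.* The integrand in (S.1) equals $(\|\zeta\|^2-\|\zeta+\psi\|^2)/v$. When $\|\psi\|>L$, it is at most $\|\zeta\|^2\mathbf 1_{\|\zeta\|>L/2}/v$. Replacing $\psi$ by $\psi\mathbf 1_{\|\psi\|\le L}$ therefore lowers the gain by at most $Ce^{-cL^2}$. So we may assume that $\|\psi\|\le L$ and $G\ge-2e^{-L}$.

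*Coordinates.* Let $H_0=S_0F_0'^\top V_0^{-1/2}$, and let $H_\beta$ consist of its rows corresponding to $\beta$. The map $\eta\mapsto(F,\beta)$ is injective and preserves volume. Define $\eta(x,y)$, for $x\in\mathbb R^2$ and $y\in\mathbb R^d$, by
$$F=V_0^{1/2}x/\sqrt n,\qquad \beta=y+H_\beta x/\sqrt n .$$
Then $dx\,dy$ is a constant multiple of $d\eta$, the vector $\theta$ is affine in $x$, and
$$\eta(x,y)=\eta(0,y)+H(y)x/\sqrt n+O(\|x\|^2/n).$$
Since $F_0'H_0=V_0^{1/2}$, we have $H(\beta^0)=H_0$.

Let $S_y$ be $S(\eta(0,y))$ computed with $A_n$, and put $J(y)=H(y)^\top S_y^{-1}H(y)$. Because $H_0^\top S_0^{-1}H_0=I_2$, we have $J(y)\to I_2$ as $y\to\beta^0$ and $n\to\infty$.

Choose a smooth $\kappa(y)$ with $\int\kappa^2=1$, supported close to $\beta^0$. For large $n$, we can ensure that on its support $\eta(0,y)\in\mathcal O$, $\gamma\ge(1-\epsilon)\gamma_0$ and $\|J-I_2\|\le\epsilon$. We can also ensure that $vDA_n^2D^\top\preceq(1+\epsilon)W_0$ whenever $y$ is in the support and $\|x\|\le\sqrt n/L$.

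*The integrated gain.* Let $\Gamma=V_0^{-1/2}W_0V_0^{-1/2}$, so that $\det\Gamma=\gamma_0^2$. Put $R_1=L^2$ and $R_2=e^{L/2}/L^2$. Let $u(x)$ equal one for $\|\Gamma^{-1/2}x\|\le R_1$, vanish for $\|\Gamma^{-1/2}x\|\ge R_2$, and be affine in $\log\|\Gamma^{-1/2}x\|$ in between. Then
$$\int\nabla u^\top\Gamma\nabla u\,dx=\frac{2\pi\gamma_0}{\log(R_2/R_1)}=(1+o(1))\frac{4\pi\gamma_0}L,\qquad e^{-L}\int u^2\,dx\le CL^{-4}.$$
For $\Phi=u(x)\kappa(y)$, the chain rule gives
$$\frac vn\|A_n\nabla_\theta\Phi\|^2\le(1+\epsilon)^2\kappa^2\,\nabla u^\top\Gamma\nabla u+\frac Cn u^2\|\nabla\kappa\|^2 .$$
Apply Lemma S.3, recalling that $1/n\le e^{-L}$. The sets $\mathcal B_y=\{\|J(y)^{1/2}x\|\le L\}$ lie in $\{u=1\}$. Since $G+2e^{-L}\ge0$, we may discard the rest of the integral and obtain
$$\int\kappa^2\!\int_{\mathcal B_y}G\,dx\,dy\le(1+O(\epsilon))\frac{16\pi\gamma_0}L,\qquad \int\kappa^2\!\int_{\mathcal B_y}e\,dx\,dy\le\frac CL. \tag{S.8}$$

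*Gaussian approximation.* Fix $y$ and let $T=\sqrt n(\hat\eta-\eta(0,y))$. For $x\in\mathcal B_y$, (S.2) shows that the law of $T$ under $\eta(x,y)$ is within $CL^2/\sqrt n$ of $\mathcal N(Hx,S_y)$ in total variation. The vector $\zeta$ is the $\theta$-part of $T-Hx$.

Let $z=J^{1/2}x$. Let $\tilde G(z)$ and $\tilde e(z)$ be the gain (S.1) and the second moment of $\psi$ under this Gaussian law, with $v$ frozen at $x=0$. Here $\psi$ is extended by zero to $\hat v\le0$. Since $\|\psi\|\le L$ and $\zeta$ has Gaussian tails,
$$|G-\tilde G|+|e-\tilde e|\le e^{-L/3}\qquad(\|z\|\le L). \tag{S.9}$$

In the Gaussian model, $Z=J^{-1/2}H^\top S_y^{-1}T$ is $\mathcal N(z,I_2)$. The remainder $T^\perp=T-HJ^{-1/2}Z$ is independent of $Z$, with a law that does not depend on $z$. Moreover, $T-Hx=T^\perp+HJ^{-1/2}(Z-z)$. Put $\bar e(w)=\mathbb E[\|\psi\|^2\mid Z=w]\le L^2$. Conditioning on $Z$ gives $\tilde e=\varphi*\bar e$ and
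$$\tilde G(z)=\int\varphi(w-z)\big\{\alpha_0(w)+(w-z)^\top\alpha_1(w)\big\}\,dw, \tag{S.10}$$
where, by Cauchy–Schwarz, $|\alpha_0|\le C(\sqrt{\bar e}+\bar e)$ and $\|\alpha_1\|\le C\sqrt{\bar e}$. In particular, $|\tilde G|\le CL^2$ everywhere.

*Quadrature.* Fix a Schwartz function $\chi$ with $0\le\chi\le1$, $\chi(0)=1$, and $\hat\chi$ supported in the unit disc. Take $\nu$ from Lemma S.4 with
$$(\omega-1)^2=(1+\epsilon)\log L .$$
Applying that lemma to translates of $\chi$ shows that $\nu$ gives bounded mass to every unit disc, uniformly in $\omega\ge2$.

The signed measure $\lambda=\chi\cdot(\nu-dz)$ thus has bounded total variation. By Lemma S.4, $\hat\lambda(\xi)=0$ for $\|\xi\|<\omega-1$. For $\Lambda=\varphi*\lambda$, Fourier inversion and Plancherel's theorem give
$$\|\Lambda\|_\infty+\|\Lambda\|_2+\|\nabla\Lambda\|_2\le C\omega L^{-(1+\epsilon)/2}.$$
The decay of $\chi$ also gives $|\Lambda(w)|+\|\nabla\Lambda(w)\|\le C_j(1+\|w\|)^{-j}$ for every $j$.

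By (S.10), $\int\tilde G\,d\lambda=\int(\alpha_0\Lambda-\alpha_1^\top\nabla\Lambda)\,dw$. Let $\mathcal E_y=\int_{\|z\|\le L}\tilde e\,dz$, so that $\int_{\|w\|\le L/2}\bar e\le2\mathcal E_y$. Splitting the integral at $\|w\|=L/2$ yields
$$\Big|\int\tilde G\,d\lambda\Big|\le C\omega L^{-(1+\epsilon)/2}\big(\sqrt{\mathcal E_y}+\mathcal E_y\big)+CL^{-2}. \tag{S.11}$$

By (S.9), $\tilde G+2e^{-L/3}\ge0$ on $\|z\|\le L$. We integrate this function against $\chi\nu$ on that disc and keep only the atom at the origin. Using $\chi\le1$ on the disc and the decay of $\chi$ outside it, we get
$$\frac{16\pi}{\omega^2}\,\tilde G(0)\le\int_{\|z\|\le L}\tilde G\,dz+\Big|\int\tilde G\,d\lambda\Big|+CL^{-2}.$$

*Conclusion.* Average this inequality against $\kappa^2(y)\,dy$, and note that $dz=(1+O(\epsilon))\,dx$. By (S.8) and (S.9), the first term on the right averages to at most $(1+O(\epsilon))16\pi\gamma_0/L$, and $\mathcal E_y$ averages to at most $C/L$. By (S.11) and Jensen's inequality, the second term averages to $o(1/L)$. Therefore
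$$\int G(\eta(0,y))\,\kappa^2(y)\,dy\le(1+O(\epsilon))\,\gamma_0\,\frac{\log L}L .$$
An infimum is at most an average, and $\epsilon$ is arbitrary. ∎

### S.2.3 Proof of Theorem 3.2

We analyze the estimator (S.7). All $o(\cdot)$ terms below are uniform in $\eta$.

*The unknown variance.* Apply (S.3) with $a=1-\epsilon$. Its second term is negative only if $(1-\epsilon)\hat v>v$. By Lemma S.2, the independence of $\hat\theta$ and $\hat v$, and (S.4), the expected negative part is at most
$$Cnv\,\mathbb E\big[(\hat v/v)^2\mathbf 1_{(1-\epsilon)\hat v>v}\big]\,\mathbb E\frac1{1+\|\hat\theta\|^2}\le Cn^2e^{-cn}G^{\rm R}.$$
Hence
$$G((1-\epsilon)\psi;\eta)\ge(1-\epsilon)\,m\,\mathbb E_\eta h(\hat\eta)-t/2-o(G^{\rm R}). \tag{S.12}$$

*Nearly correct reports.* Suppose $\eta\in N$ and $\|x(\eta)\|\le2L$. Let $\Delta=\sqrt n(\hat\eta-\eta)$. On the event $\|\Delta\|\le L$,
$$x(\hat\eta)=x(\eta)+V^{-1/2}F'\Delta+O(L^2/\sqrt n).$$
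Under the normal approximation in (S.2), $V^{-1/2}F'\Delta$ is $\mathcal N(0,I_2)$. By (S.6) and $k*\varphi=K$, the first term of $h(\hat\eta)$ therefore has expectation
$$\gamma(\eta)\kappa(\eta)K(x(\eta))+O(L^{-10}).$$
The second term has expectation at least $cL^{-4}$. For large $n$, this gives
$$\mathbb E_\eta h(\hat\eta)\ge\gamma(\eta)\kappa(\eta)K(x(\eta))\ge0. \tag{S.13}$$

*All other reports.* The negative part of $mh$ is bounded and is supported on the set $\Omega$ in the proof of Lemma S.2. Choose the compact set $\mathcal C$ of Lemma S.5 so that the event there contains $\{\hat\eta\in\operatorname{supp}\kappa\}$.

If $\eta\notin\mathcal C$, that lemma and (S.4) give $\mathbb P_\eta(\hat\eta\in\Omega)=o(G^{\rm R})$.

If $\eta\in\mathcal C$ is not covered by (S.13), its distance from $\Omega$ is at least $cL/\sqrt n$. Indeed, either $\eta\notin N$, or $\|x(\eta)\|>2L$ and $x$ is $C\sqrt n$-Lipschitz on $N$. By (S.2) and (S.4),
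$$\mathbb P_\eta(\hat\eta\in\Omega)\le Ce^{-cL^2}=o(t+1/n)=o(t+G^{\rm R}).$$

*Conclusion.* In every case, (S.12) is at least $-t/2-o(t+G^{\rm R})$. By concavity, the estimator (S.7) has gain at least
$$(1-\epsilon)\,G((1-\epsilon)\psi;\eta)+\epsilon G^{\rm R}.$$
This is at least $-t$ for all $\eta$ once $n$ is large.

On $\mathcal K$ we have $x=0$ and $\kappa=1$. By (S.13), the gain there is at least
$$(1-\epsilon)^2m\gamma K(0)-t\ge(1-O(\epsilon))\,\frac{16\pi\gamma}L\cdot\frac{\log L}{16\pi}.$$
Use OLS for the finitely many small $n$. Then let $\epsilon\downarrow0$ and $\mathcal K\uparrow\mathcal M$ slowly enough with $n$. ∎

### S.2.4 Proof of Theorem 3.3

Constants here do not depend on $d$. Write $\zeta=(\zeta_0,\zeta_\beta)$.

*Part (a).* Average the estimator over the orthogonal group acting on the slope. By concavity, this preserves safety and does not decrease the infimum over $\mathcal M_*$. We may thus assume that the slope part of $\psi$ is parallel to $\hat\beta$.

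Use the coordinates $x=\sqrt nF$ and $\beta$. Let $\kappa(\beta)$ be proportional to $\|\beta\|^{-(d-1)/2}$ times a fixed smooth function of $\|\beta\|$ supported in $(s_1,s_2)$, with $\int\kappa^2=1$. Then $\int\|\nabla\kappa\|^2\le Cd^2$. Let $u(x)$ be the logarithmic cutoff between radii $1$ and $R=(n/d^2)^{1/4}\to\infty$. Since $G\ge0$, Lemma S.3 with $\Phi=u\kappa$ and $\epsilon=1/2$ gives
$$\int\kappa^2\int_{\|x\|\le1}e\,dx\,d\beta\le\frac C{\log R}+\frac{CR^2d^2}n\to0 .$$
So $e\to0$ along some sequence $(x_n,\beta_n)$ with $\|x_n\|\le1$ and $s_1<\|\beta_n\|<s_2$.

The points $(0,\beta_n)\in\mathcal M_*$ differ from these only in the intercept and the variance, by $O(n^{-1/2})$. The corresponding sample laws are mutually contiguous. Hence $\psi\to0$ in probability under $(0,\beta_n)$.

Let $\zeta'$ be the projection of $\zeta$ on the span of the intercept direction and $\hat\beta$. We have
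$$\zeta_\beta^\top\hat\beta=\zeta_\beta^\top\beta+\|\zeta_\beta\|^2/\sqrt n,$$
and $\mathbb P(\|\hat\beta\|<s_1/2)\le e^{-cn}$. Since $d=o(\sqrt n)$, it follows that $\mathbb E\|\zeta'\|^4\le C$. The integrand in (S.1) is at most $\min\{\|\zeta'\|^2,2\|\zeta'\|\|\psi\|\}/v$. This bound is uniformly integrable and tends to zero in probability, which proves (a).

*Part (b).* Stein's formula and Jensen's inequality give
$$G_n(\delta^{\rm JS};\eta)=(d-2)^2\Big(1-\frac2{n-p}\Big)\frac vn\,\mathbb E\|\hat\beta\|^{-2}\ge\frac{cd^2}n\,q,$$
where $q$ is now defined with $\beta$ in place of $\theta$. Put $\zeta^{\rm JS}=\sqrt n(\delta^{\rm JS}-\theta)$ and $\psi=\sqrt n(\delta^{\rm PT}-\delta^{\rm JS})$. Then $\|\psi\|\le CB_n\mathbf 1_E$, and the additional gain is
$$\Delta G=-\mathbb E\big[2\psi^\top\zeta^{\rm JS}+\|\psi\|^2\big]/v .$$
Only two components of $\zeta^{\rm JS}$ enter: $\zeta_0$ and the component along $\hat\beta$, which is
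$$\zeta_r=\frac{\zeta_\beta^\top\beta+\{\|\zeta_\beta\|^2-(d-2)\hat v\}/\sqrt n}{\|\hat\beta\|}.$$

Take $\mathcal C$ from Lemma S.5, with $\beta$ in place of $\theta$ and the bounds that define $E$. On $\mathcal C$, the term $\{\|\zeta_\beta\|^2-(d-2)\hat v\}/\sqrt n$ has $L^4$ norm $O(\sqrt{d/n})$. So $\zeta_r\mathbf 1_E$ is bounded in $L^4$, and
$$|\Delta G|\le CB_n^2=o(d^2/n).$$
Off $\mathcal C$, we use $\mathbb E\|\zeta^{\rm JS}\|^2\le pv$, $q\le v$, and Lemma S.5 with $j=4$:
$$|\Delta G|\le CB_n^2\,\mathbb P(E)/v+CB_n\sqrt{p\,\mathbb P(E)/v}=o(q).$$
In both cases $|\Delta G|\le G_n(\delta^{\rm JS};\eta)$ for large $n$. This proves safety.

Uniformly on $\mathcal M_*$, we have $\mathbb P(E)\to1$, and $\|\hat\beta\|-\|\beta\|\to0$ and $\hat v-v\to0$ in probability. Also $\sqrt n\tilde F_1=\zeta_0$ and
$$\sqrt n\tilde F_2=2\beta^\top\zeta_\beta+\sqrt n(\hat v-v)+o_P(1).$$
The fourth moments of $\sqrt n\tilde F$ are bounded, so we may pass to the limit in $\Delta G$. The intercept contributes $2-1=1$. The component along $\hat\beta$ contributes
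$$\frac{4\|\beta\|^2}{2\|\beta\|^2+v}-\frac{\|\beta\|^2(4\|\beta\|^2+2v)}{(2\|\beta\|^2+v)^2}=\frac{2\|\beta\|^2}{2\|\beta\|^2+v}.$$
These are $g_1$ and $g_2$. ∎
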